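# Tight Sensitivities Can Force Larger Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset is a weighted subset of a point set that preserves, up to a factor of $1\pm\varepsilon$, the sum of $z$th powers of the distances to every $k$-dimensional subspace. Maalouf, Statman and Feldman showed how to compute the sensitivity of each point to arbitrary precision for $z=2$, with the aim of sampling smaller coresets. We determine how small such coresets can be.

For every fixed $z\ge1$, and for both affine and non-affine subspaces, sampling by exact sensitivities with total $t$ needs $\Theta(tk/\varepsilon^2)$ points in the worst case. This holds over the whole range of $t$. For $k$-SVD it gives $\Theta(k^2/\varepsilon^2)$, whereas ridge leverage scores need only $O(k\log k/\varepsilon^2)$ points.

The proof has two parts: (i) a lower bound for *every* rule that selects points by looking only at their sensitivities, even if the weights are optimized afterwards, and (ii) a dimension-free $O(\sqrt k)$ bound on the Gaussian width of the normalized cost vectors. For $k$-means and $k$-median we obtain the same answer up to logarithmic factors.

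## 1 Introduction

**Motivation.** The usual analysis of importance sampling bounds the size of a coreset by a quantity that grows with the sum of the sensitivity bounds. This suggests making the bounds as tight as possible. Maalouf, Statman and Feldman [MSF19] did so for $k$-SVD and $k$-PCA, observed smaller errors in experiments, and proposed doing the same for $k$-clustering. Their bounds cannot be tightened further. We ask how small a coreset can be obtained from these numbers, by a better analysis or by a better way of using them.

### 1.1 Coresets

Fix $z\ge1$ and write $D_z(p,S)=\mathrm{dist}^z(p,S)$. Throughout, $k\ge1$ and $\mathcal Q$ is one of three families of *queries* in $\mathbb R^d$: the non-affine $k$-subspaces, the affine $k$-subspaces, or the nonempty sets of at most $k$ centers. For $z=2$ these correspond to $k$-SVD, $k$-PCA and $k$-means.

For a finite set $P$ with weights $w\ge0$, let $\mathrm{cost}(P,S)=\sum_{p\in P}w(p)D_z(p,S)$. A function $u$ on $P$ is an *$\varepsilon$-coreset* if
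$$\Big|\sum_{p\in P}u(p)D_z(p,S)-\mathrm{cost}(P,S)\Big|\le\varepsilon\,\mathrm{cost}(P,S)\qquad\text{for every }S\in\mathcal Q .$$
Its size is the size of its support. Our lower bounds allow negative values of $u$, and our upper bounds do not use them.

### 1.2 Coreset constructions

**Sensitivity sampling.** The sensitivity of $p$ [LS10, FL11] is
$$s(p)=\sup_{S\in\mathcal Q,\ \mathrm{cost}(P,S)>0}\frac{w(p)D_z(p,S)}{\mathrm{cost}(P,S)} .$$
Given bounds $s'\ge s$ with sum $t$, *sampling by $s'$* makes $m$ independent draws with probabilities $s'(p)/t$. Each draw of $p$ gets weight $tw(p)/(ms'(p))$.

The total sensitivity is always $O(\tau)$, where
$$\tau=k^{\max\{1,z/2\}}\ \text{ for subspaces},\qquad \tau=k\ \text{ for centers};$$
see [VX12, WY25]. The theorem of [BFL16] used in [MSF19] requires $m=O(t\,dk\log t/\varepsilon^2)$. For subspaces, Huang and Vishnoi [HV20] removed the dependence on $d$. As tabulated in [WY25], their bound is $\tilde O(\tau k^3\varepsilon^{-\max\{6,3z\}})$.

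**Other scores.** The best known constructions do not use exact sensitivities. They use ridge leverage scores [CMM17], powers of these scores [WY25, LMW26], or bounds whose residual term is inflated by a factor of about $k$ [LMW26]. The nearly optimal analysis of sensitivity sampling for $k$-means [BCP+24] concerns a proxy computed from an approximate solution. These results leave open whether exact sensitivities would do as well. Recent $k$-means experiments favor them over a proxy [PSS26].

**Lower bounds.** The closest earlier result is due to Munteanu and Omlor [MO24]. It concerns hyperplanes ($k=d-1$) and $1\le z<2$, where sampling by exact sensitivities needs $\tilde\Omega(k^{2-z/2})$ points. The resulting loss against the best coresets is at most about $\sqrt k$, and it vanishes at $z=2$. Their example has two blocks with unbalanced total sensitivities, and they note that enlarging one block also defeats mixing with the uniform distribution. We borrow this outline.

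### 1.3 Our contribution

We prove the following for every fixed $z\ge1$.

(i) For every $t\in[1,\tau]$, there is an input of total sensitivity $\Theta(t)$ on which every rule that sees only the sensitivities must select $\Omega(tk/\varepsilon^2)$ points. This holds for all three families; see Theorem 3.4 and Corollary 3.5.

(ii) Sampling by any bounds with total $t$ needs only $O(tk/\varepsilon^2)$ draws for affine or non-affine subspaces. For centers, a factor of $\log^4(2tk/\varepsilon)$ more suffices; see Theorem 5.3.

(iii) Sampling by bounds within a factor $\alpha$ of the sensitivities needs $\Omega(\tau k/(\alpha\varepsilon^2))$ draws in the worst case. To reach size $\tilde O(\tau/\varepsilon^2)$, one must therefore overestimate some sensitivity by a factor of $\tilde\Omega(k)$.

The worst-case sizes compare as follows. For subspaces, the last column refers to the non-affine case.

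| Problem | Exact sensitivities (this paper) | Other constructions |
|---|---|---|
| Subspaces, $z=2$ | $\Theta(k^2/\varepsilon^2)$ | $O(k\log k/\varepsilon^2)$ [CMM17] |
| Subspaces, $1\le z<2$ | $\Theta(k^2/\varepsilon^2)$ | $\tilde O(k/\varepsilon^2)$ [LMW26] |
| Subspaces, $z>2$ | $\Theta(k^{z/2+1}/\varepsilon^2)$ | $\tilde O(k^{z/2}/\varepsilon^2)$ [LMW26] |
| $k$-means | $\tilde\Theta(k^2/\varepsilon^2)$ | $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ [BCP+24] |

Tight sensitivities can still help on particular inputs. Section 6 gives one on which they save a factor of $\Omega(k)$ over the baseline used in [MSF19].

## 2 Preliminaries

**Notations.** All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $z$. We write $[n]=\{1,\dots,n\}$. Powers and absolute values of vectors are taken coordinatewise, and $\circ$ is the coordinatewise product. For a bounded set $K\subset\mathbb R^m$ and a standard Gaussian vector $\gamma$, let
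$$\omega(K)=\mathbb E\sup_{y\in K}|\langle\gamma,y\rangle|,\qquad \mathrm{rad}(K)=\sup_{y\in K}\|y\|_2 .$$

**Definition 2.1 (Sensitivity-based rule).** A *sensitivity-based rule* is a randomized algorithm that receives $n,d,k,z,\varepsilon,\mathcal Q$ and the list $(w(p_i),s(p_i))_{i\in[n]}$, and returns a set $I\subseteq[n]$. It *succeeds* if some $\varepsilon$-coreset is supported on $\{p_i: i\in I\}$.

This covers sampling by any function of the sensitivities, with or without replacement, as well as mixing with the uniform distribution and keeping the most sensitive points. The final weights may depend on the entire input.

**Definition 2.2 (Width).** The *cost cone* of points $x_1,\dots,x_m\in\mathbb R^d$ with weights $u_1,\dots,u_m\ge0$ is
$$\mathcal K=\big\{\lambda\cdot(u_jD_z(x_j,S))_{j\in[m]} : S\in\mathcal Q,\ \lambda\ge0\big\}.$$
Let $\mathcal K_R=\{y\in\mathcal K:\|y\|_\infty\le1,\ \|y\|_1\le R^2\}$. The *$m$-width* of $\mathcal Q$ is the supremum of $\omega(\mathcal K_R)/R$ over all such cones and all $R>0$. Note that $\mathrm{rad}(\mathcal K_R)\le R$.

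**Fact 2.3 (see [BLM13, Ver18]).**

(i) If $\Phi$ is $L$-Lipschitz on $K\cup\{0\}$ in the Euclidean norms and $\Phi(0)=0$, then $\omega(\Phi(K))\le2L\,\omega(K)$.

(ii) $\mathbb E\sup_{y\in K}\langle\gamma,y\rangle^2\le3\,\omega(K)^2$.

(iii) $\omega(K_1\cup\dots\cup K_N)\le\max_i\omega(K_i)+\sqrt{2\ln N}\max_i\mathrm{rad}(K_i)$.

(iv) If $K$ lies in an $\ell$-dimensional subspace, then $\omega(K)\le\sqrt\ell\,\mathrm{rad}(K)$.

Here (i) follows from the Sudakov–Fernique inequality, (ii) from the Gaussian Poincaré inequality, and (iii) from Gaussian concentration.

**Theorem 2.4 (Talagrand, Bousquet; see Theorem 12.5 in [BLM13]).** Let $X_1,\dots,X_m$ be i.i.d. in a finite set. Let $\mathcal F$ be a class of functions with values in $[0,t]$ and mean $1$, and hence variance at most $t$. Let $\Delta=\sup_{F\in\mathcal F}|\frac1m\sum_jF(X_j)-1|$. With probability at least $1-\delta$,
$$\Delta\le2\,\mathbb E\Delta+O\Big(\sqrt{t\log(1/\delta)/m}+t\log(1/\delta)/m\Big).$$

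**Theorem 2.5 ([NN19]).** For $x_1,\dots,x_m\in\mathbb R^d$ with $m\ge2$ and $\alpha\in(0,1)$, there is a map $f:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\alpha^{-2}\log m)$ such that, for all $j\in[m]$ and $c\in\mathbb R^d$,
$$\|x_j-c\|_2\le\|f(x_j)-f(c)\|_2\le(1+\alpha)\|x_j-c\|_2 .$$

## 3 Inputs with Equal Sensitivities

All input weights in this section are $1$. The input has two orthogonal parts. The *bulk* has total sensitivity $O(1)$, yet every coreset needs $\Omega(k/\varepsilon^2)$ of its points. The *decoy* has about $t$ times as many points, and is scaled so that each of them is exactly as sensitive as a point of the bulk.

For integers $g,N\ge1$, let $e_j,o_j,f_{j,i}$, with $j\in[g]$ and $i\in[N]$, be orthonormal vectors. Their span is the *bulk space*, and the bulk is
$$B=\{e_j+f_{j,i}: j\in[g],\ i\in[N]\}.$$
The points with a given $j$ form *group* $j$.

For each $j$, choose $y_j$ to be either $0$ or a unit vector in $\mathrm{span}\{o_j,f_{j,1},\dots,f_{j,N}\}$, and put $v_j=e_j+y_j/2$. The corresponding *test shape* $T$ is $\mathrm{span}\{v_1,\dots,v_g\}$ for the subspace families, and $\{v_1,\dots,v_g\}$ for centers. Then
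$$D_z(e_j+f_{j,i},T)=\begin{cases}1& \text{if } y_j=0,\\ \varphi(\langle y_j,f_{j,i}\rangle)&\text{otherwise,}\end{cases}\tag{1}$$
where $\varphi(x)=(2-(2+x)^2/5)^{z/2}$ for subspaces and $\varphi(x)=(5/4-x)^{z/2}$ for centers. Indeed, a point of group $j$ is within distance $3/2$ of $v_j$. It is orthogonal to every other $v_{j'}$, and at distance at least $\sqrt3$ from it.

In both cases $\varphi(0)>1$, and $\varphi'$ is continuous and negative on $[-1,1]$. Hence there are constants $a,A>0$ with
$$ax\le\varphi(-x)-\varphi(x)\le Ax\qquad\text{for }x\in[0,1].\tag{2}$$

The next lemma tilts the query toward the selected points, as in the clustering lower bound of [CLSS22].

**Lemma 3.1.** Let $u:B\to\mathbb R$ and $E(T)=\sum_{p\in B}(u(p)-1)D_z(p,T)$. Let $0<\eta\le(\varphi(0)-1)/4$, and suppose that $|E(T)-E(T')|\le\eta|B|$ for all test shapes $T,T'$. Then the support of $u$ has size $\Omega(g\min\{N,\eta^{-2}\})$.

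**Proof.** Let $m_j$ be the size of the support in group $j$, and let $U_j$ be the sum of $u$ over that group. Put $\mu=\frac2g\sum_jm_j$ and $J=\{j:m_j\le\mu\}$, so that $|J|\ge g/2$.

Let $T$ have $y_j=o_j$ for every $j$, and obtain $T'$ by setting $y_j=0$ for $j\in J$. By (1),
$$E(T)-E(T')=(\varphi(0)-1)\sum_{j\in J}(U_j-N).$$
The assumption therefore gives $\sum_{j\in J}U_j\ge gN/4$. The same bound holds for the sum over $J^+=\{j\in J:U_j>0\}$, and $1\le m_j\le\mu$ for $j\in J^+$.

Define $T^\pm$ as follows. For $j\in J^+$, let $y_j=\pm m_j^{-1/2}\sum_if_{j,i}$, where the sum is over the support in group $j$. For every other $j$, let $y_j=o_j$. Points outside the support have the same cost for $T^+$ and $T^-$. Hence
$$\eta gN\ge E(T^-)-E(T^+)=\sum_{j\in J^+}(U_j-m_j)\big(\varphi(-m_j^{-1/2})-\varphi(m_j^{-1/2})\big)\ge\frac{a\,gN}{4\sqrt\mu}-Ag\sqrt\mu ,$$
where the equality is by (1) and the last inequality is by (2). Thus $a/(4\sqrt\mu)\le\eta+A\sqrt\mu/N$. One of the two terms on the right is at least half of the left side, so $\mu\ge a^2/(64\eta^2)$ or $\mu\ge aN/(8A)$. $\square$

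**Lemma 3.2.** Suppose that $|B|\ge4(k+1)$, and let $P$ be a multiset that contains $B$. Then:

(i) $\mathrm{cost}(P,S)\ge2^{-z/2-1}|B|$ for every $S\in\mathcal Q$;

(ii) for every $X\subseteq P$ and $p\in X$, we have $s(p)=O\big(\mathrm{diam}(X)^z/|B|+1/|X|\big)$.

**Proof.** *Claim (i).* The query $S$ lies in a linear subspace of dimension at most $k+1$. Let $F$ be the projection of that subspace onto the span of the vectors $f_{j,i}$. Then $\mathrm{dist}(e_j+f_{j,i},S)\ge\mathrm{dist}(f_{j,i},F)$. The squared norms of the projections of the $f_{j,i}$ onto $F$ sum to at most $k+1$. So at least $|B|-2(k+1)\ge|B|/2$ of these vectors have squared distance at least $1/2$ from $F$.

*Claim (ii).* For every $q\in X$ we have $D_z(p,S)\le2^{z-1}(\mathrm{diam}(X)^z+D_z(q,S))$. Average over $q$, divide by $\mathrm{cost}(P,S)$, and apply Claim (i). $\square$

**Lemma 3.3.** Let $k\ge4$, $h=\lfloor k/4\rfloor$ and $g=k-2h$, and let $L>k$ be a prime. There is a multiset $H(M)=\{Ma_i+b_i:i\in[n_H]\}$, defined for $M\ge0$, with $\|a_i\|_2=1$ and $L\le n_H\le L^{O(1)}$. It is orthogonal to the bulk space, does not depend on $N$, and satisfies the following.

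(i) For $M>0$ its points are distinct. They are permuted transitively by orthogonal maps that fix the bulk space pointwise.

(ii) $\mathrm{diam}(H(0))^z\le2^z/n_H$.

(iii) There is $\beta\in\{0,1/n_H\}$ such that every test shape $T$ extends to a query $S$ with $D_z(p,S)=D_z(p,T)$ on $B$ and $D_z(p,S)=\beta$ on $H(M)$.

(iv) The sensitivity $s_H(M)$ of a point of $H(M)$ in $B\cup H(M)$ satisfies $\liminf_{M\to\infty}s_H(M)=\Omega(\tau/n_H)$.

**Proof.** Let $\zeta=e^{2\pi\sqrt{-1}/L}$, and note that $h\ge k/8$.

*Subspaces.* We work in a copy of $\mathbb R^{2h}=\mathbb C^h$ and set $b_i=0$.

For $z\le2$, the vectors $a_i$ are the $hL$ vectors with a single nonzero coordinate, which is a power of $\zeta$. Coordinate permutations and multiplication by $\zeta$ act transitively on them.

For $z>2$, they are the vectors
$$a_\pi=h^{-1/2}\big(\zeta^{\pi(1)},\dots,\zeta^{\pi(h)}\big),$$
where $\pi$ ranges over the polynomials over $\mathbb F_L$ of degree less than $\ell=\min\{h,2\lceil z/2\rceil\}$. These $L^\ell$ vectors are distinct because $\ell\le h<L$. The maps $\mathrm{diag}(\zeta^{\pi(1)},\dots,\zeta^{\pi(h)})$ act transitively on them.

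This proves (i), and (ii) is trivial. For (iii), take $S=T\oplus\mathbb R^{2h}$ and $\beta=0$.

For (iv), fix $i$. Let $S$ be the sum of the hyperplane $a_i^\perp\subset\mathbb R^{2h}$ and any $(g+1)$-subspace of the bulk space. Then $D_z(Ma_{i'},S)=M^z|\langle a_i,a_{i'}\rangle|^z$, while the cost of $B$ does not depend on $M$. Hence
$$\liminf_{M\to\infty}s_H(M)\ge\Big(\sum_{i'}|\langle a_i,a_{i'}\rangle|^z\Big)^{-1}.$$
For $z\le2$, the sum is at most $L=n_H/h$.

For $z>2$, take $a_i$ to be the vector of the zero polynomial and let $\pi$ be uniformly random. The inner product is $h^{-1}\sum_{x=1}^h\cos(2\pi\cdot\pi(x)/L)$. Its summands are bounded and have mean zero, and any $\ell$ of them are independent. Expand its moment of order $2\lceil z/2\rceil$. A monomial has mean zero unless each of its indices occurs at least twice, which leaves $O(h^{\lceil z/2\rceil})$ monomials. So this moment is $O(h^{-\lceil z/2\rceil})$. By Jensen's inequality, the sum above is $O(n_Hh^{-z/2})$.

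*Centers.* Take new orthonormal vectors $c_0,\dots,c_h$ and a further orthogonal plane $\mathbb C$. Let $n_H=hL$ and
$$H(M)=\{Mc_i+2c_0+n_H^{-1/z}\zeta^l: i\in[h],\ l\in[L]\}.$$
Claim (i) follows by permuting $c_1,\dots,c_h$ and rotating the plane, and (ii) is immediate.

For (iii), add the $h$ centers $Mc_i+2c_0$ to $T$. Each point of $H(M)$ is at distance exactly $n_H^{-1/z}$ from the nearest new center, and at distance at least $2$ from $T$. Each point of $B$ is at distance more than $2$ from the new centers. So (iii) holds with $\beta=1/n_H$.

For (iv), fix $i$ and take as centers the origin and the points $Mc_{i'}+2c_0$ with $i'\ne i$. The $L$ points with index $i$ have a common cost of at least $M^z$, and all other costs stay bounded. The limit inferior is therefore at least $1/L=h/n_H$. $\square$

**Theorem 3.4.** There is a constant $\varepsilon_0>0$ such that the following holds for each of the three families, every $k\ge1$, every $\varepsilon\in(0,\varepsilon_0]$ and every $t\in[1,\tau]$. There are a set $P\subset\mathbb R^d$ of $n$ distinct points, with $n,d\le(k/\varepsilon)^{O(1)}$, and a subset $B\subseteq P$ such that:

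(i) all points of $P$ have the same sensitivity, and the total sensitivity is $\Theta(t)$;

(ii) $|B|=O(n/t)$;

(iii) every $\varepsilon$-coreset of $P$ contains $\Omega(k/\varepsilon^2)$ points of $B$.

**Proof.** We always take $g\ge k/2$ and $N\ge\varepsilon^{-2}\ge16$, so Lemma 3.2 applies. Each family $\mathcal Q$ is invariant under orthogonal maps. By symmetry, all points of $B$ have the same sensitivity $s_B(M)$ in $B\cup H(M)$.

There are constants $0<c_1\le1\le C_1$ such that
$$\frac1{2|B|}\le s_B(M)\le\frac{C_1}{|B|},\qquad s_H(0)\le\frac{C_1}{n_H},\qquad\liminf_{M\to\infty}s_H(M)\ge\frac{c_1\tau}{n_H}.\tag{3}$$
The first inequality follows by extending the test shape with all $y_j=o_j$, whose total cost is then at most $\varphi(0)|B|+1$. The second and third are Lemma 3.2(ii) with $X=B$ and $X=H(0)$, respectively. The last is Lemma 3.3(iv).

Put $R=c_1t/(4C_1)$. If $k<4$ or $R\le2C_1$, then $t=O(1)$. In this case take $P=B$ with $g=k$ and $N=\lceil\varepsilon^{-2}\rceil$. The total sensitivity is at least $1$, and it is $O(1)$ by Lemma 3.2(ii). Every test shape is itself a query, so Lemma 3.1 gives (iii).

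Otherwise, choose a prime $L\in(kt/\varepsilon^2,\,2kt/\varepsilon^2]$, apply Lemma 3.3, and set $N=\lfloor n_H/(Rg)\rfloor$. Since $n_H/(Rg)\ge4/\varepsilon^2$, we have $N\ge\varepsilon^{-2}$ and
$$R\le n_H/|B|\le2R.\tag{4}$$
This gives (ii). The bounds on $n$ and $d$ follow from $n_H\le L^{O(1)}$.

*Proof of Claim (i).* By (3) and (4),
$$s_H(0)\le\frac{C_1}{R|B|}<s_B(0),\qquad\liminf_{M\to\infty}s_H(M)\ge\frac{c_1\tau}{2R|B|}\ge\frac{2C_1}{|B|}>\sup_Ms_B(M).$$

Both $s_H$ and $s_B$ are continuous in $M$. To see this, consider the ratio $\mathrm{dist}(p,S)/\mathrm{cost}(B\cup H(M),S)^{1/z}$, which is at most $1$. Its numerator is $1$-Lipschitz in $M$. Its denominator is $n_H^{1/z}$-Lipschitz, and is bounded below by Lemma 3.2(i). So the ratio is Lipschitz uniformly in $S$, and its supremum is continuous.

Hence $s_H(M)=s_B(M)$ for some $M>0$. Let $P=B\cup H(M)$ for this $M$. By (3) and (4), its total sensitivity is $(|B|+n_H)s_B(M)=\Theta(t)$.

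*Proof of Claim (iii).* Let $u$ be an $\varepsilon$-coreset. Apply its guarantee to the extension of a test shape $T$ from Lemma 3.3(iii). This gives
$$\Big|E(T)+\beta\sum_{p\in H(M)}(u(p)-1)\Big|\le\varepsilon\big((3/2)^z|B|+1\big).$$
The sum over $H(M)$ does not depend on $T$. Hence the assumption of Lemma 3.1 holds with $\eta=2((3/2)^z+1)\varepsilon$, provided that $\varepsilon_0$ is small enough. The lemma gives $\Omega(g/\varepsilon^2)=\Omega(k/\varepsilon^2)$ points of $B$. $\square$

**Corollary 3.5.** Let $P$ be as in Theorem 3.4.

(i) For every sensitivity-based rule, there is an ordering of $P$ on which it succeeds with probability $O(\varepsilon^2\,\mathbb E|I|/(tk))$.

(ii) If $s\le s'\le\alpha s$, then $m$ draws by $s'$ contain the support of an $\varepsilon$-coreset with probability $O(\alpha\varepsilon^2m/(tk))$.

**Proof.** The rule receives the same input for every ordering of $P$. Place $B$ on the $|B|$ indices that the rule is least likely to select. The expected number of selected points of $B$ is then at most $\mathbb E|I|\cdot|B|/n=O(\mathbb E|I|/t)$. In (ii), each draw lies in $B$ with probability at most $\alpha|B|/n=O(\alpha/t)$. Both claims follow from Theorem 3.4(iii) and Markov's inequality. $\square$

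Every sensitivity in $P$ is at least $1/n$. So upper bounds with additive error at most $1/n$, such as those computed in [MSF19], satisfy (ii) with $\alpha=2$.

## 4 Width of Non-affine $k$-subspaces

We now turn to the matching upper bound. Two tools in the next proof appear in earlier work. Gaussian maps were used to replace Euclidean norms by scalars in [SW18, WY25]. For $z<2$, the analysis in [LMW26] splits each point into a low-rank part and a residual, and recombines simpler classes by a Lipschitz map. Here we average over a single Gaussian vector and factor the cost so that the residual enters only through a first power of the distance. This avoids logarithms and works for every $z$.

**Lemma 4.1.** Let $\mathcal K$ be a cost cone of the non-affine $k$-subspaces. Then $\omega(\{y\in\mathcal K:\|y\|_2\le1\})=O(\sqrt k)$.

**Proof.** Replacing $x_j$ by $u_j^{1/z}x_j$, we may assume that all weights are $1$. Let $\nu(S)=\|(\mathrm{dist}(x_j,S))_j\|_{2z}$. For $S$ with $\nu(S)>0$, let
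$$\sigma(S)=(\mathrm{dist}(x_j,S))_j/\nu(S).$$
The unit vectors of $\mathcal K$ are exactly the vectors $\sigma(S)^z$, so it suffices to bound their width.

Let $S_0$ minimize $\nu$ over all $k$-subspaces. Write $x_j=\bar x_j+\nu(S_0)b_j$, where $\bar x_j$ is the projection of $x_j$ onto $S_0$, and $b_j=0$ if $\nu(S_0)=0$. Let $\mathbf R$ be the matrix with rows $b_j$, and let $r=(\|b_j\|_2)_j$. Then $\|r\|_{2z}\le1$. Define
$$\bar\sigma(S)=(\mathrm{dist}(\bar x_j,S))_j/\nu(S),\qquad\rho(S)=\sqrt{\bar\sigma(S)^2+r^2}.$$
Since $\nu(S_0)\le\nu(S)$, we have $|\sigma-\bar\sigma|\le r$ coordinatewise. Hence
$$\|\sigma\|_{2z}=1,\qquad\|\bar\sigma\|_{2z}\le2,\qquad\|\rho\|_{2z}\le3,\qquad\sigma\le\sqrt2\,\rho.\tag{5}$$

Let $\mathcal D$ be the set of all vectors $\sigma(S)$ and $\rho(S)$. Let $V\subseteq\mathbb R^m$ be the span of $r$ and the vectors $(\langle\bar x_j,v\rangle)_j$ for $v\in\mathbb R^d$. Then $\dim V\le k+1$. Put $U=\{a\in V:\|a\|_{2z}\le1\}$.

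Finally, let $q=2z/(z-1)$, with $q=\infty$ for $z=1$. By Hölder's inequality,
$$\|\lambda\circ y\|_2\le\|\lambda\|_q\|y\|_{2z}.\tag{6}$$

**Claim (i).** For every $\lambda\in\mathbb R^m$, we have $\omega(\lambda\circ\mathcal D)=O(\sqrt k\,\|\lambda\|_q)$.

**Claim (ii).** If $z>1$ and $\Lambda=\{|a|^{z-1}:a\in U\}$, then $\omega(\Lambda\circ\mathcal D)=O(\sqrt k)$.

*Proof of Claim (i).* Let $(\xi,\xi_0)$ be a standard Gaussian vector in $\mathbb R^d\times\mathbb R$, independent of $\gamma$. Define
$$K_\xi=\{a+\theta\mathbf R\xi+\mathbf Rv: a\in U,\ 0\le\theta\le1,\ \|v\|_2\le\sqrt k\},\qquad Z=\sup_{y\in K_\xi}\big|\langle\gamma,\lambda\circ|y|\rangle\big| .$$
Neither depends on the query.

Fix $S$, let $\Pi$ be the orthogonal projection onto $S$, and let $\theta=\nu(S_0)/\nu(S)$. Put
$$a=\frac{(\langle\bar x_j,\xi-\Pi\xi\rangle)_j}{\nu(S)},\qquad y=a+\theta\mathbf R\xi-\theta\mathbf R\Pi\xi,\qquad y'=a+\xi_0r.\tag{7}$$
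The coordinates $a_j$, $y_j$ and $y'_j$ are centered Gaussians with standard deviations $\bar\sigma_j$, $\sigma_j$ and $\rho_j$. In particular, $\sigma=\sqrt{\pi/2}\,\mathbb E|y|$ and $\rho=\sqrt{\pi/2}\,\mathbb E|y'|$.

Both $y$ and $y'$ lie in $\kappa K_\xi$, where
$$\kappa=1+\|a\|_{2z}+\|y'\|_{2z}+\|\Pi\xi\|_2/\sqrt k .$$
By (5), $\mathbb E\|a\|_{2z}^{2z}$ and $\mathbb E\|y'\|_{2z}^{2z}$ are $O(1)$. Also $\mathbb E\|\Pi\xi\|_2^2=k$. Thus $\mathbb E\kappa^2=O(1)$.

For fixed $\gamma$, the Cauchy–Schwarz inequality now gives
$$\max\{|\langle\gamma,\lambda\circ\sigma\rangle|,\,|\langle\gamma,\lambda\circ\rho\rangle|\}\le\sqrt{\pi/2}\;\mathbb E_{\xi,\xi_0}[\kappa Z]\le O(1)\,(\mathbb E_\xi Z^2)^{1/2}.$$
The right side does not depend on $S$. Therefore
$$\omega(\lambda\circ\mathcal D)^2\le O(1)\,\mathbb E_\xi\mathbb E_\gamma Z^2\le O(1)\,\mathbb E_\xi\,\omega(\lambda\circ K_\xi)^2,$$
where the first inequality is Jensen's. The second uses Fact 2.3(ii), and then Fact 2.3(i) for the coordinatewise contraction $v_j\mapsto\mathrm{sign}(\lambda_j)|v_j|$.

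Treating the three summands of $K_\xi$ separately gives
$$\omega(\lambda\circ K_\xi)\le\sqrt{k+1}\,\|\lambda\|_q+\|\lambda\circ\mathbf R\xi\|_2+\sqrt k\,\|\lambda\circ r\|_2 .$$
The first term is by Fact 2.3(iv) and (6). The last is by $\mathbb E\|\sum_j\gamma_j\lambda_jb_j\|_2^2=\|\lambda\circ r\|_2^2$. Since $\mathbb E\|\lambda\circ\mathbf R\xi\|_2^2=\|\lambda\circ r\|_2^2\le\|\lambda\|_q^2$, Claim (i) follows.

For $z=1$, Claim (i) with $\lambda=(1,\dots,1)$ proves the lemma. Assume from now on that $z>1$.

*Proof of Claim (ii).* Let $\eta=\min\{1,z-1\}$. For $a,a'\in U$,
$$\big\||a|^{z-1}-|a'|^{z-1}\big\|_q=O\big(\|a-a'\|_{2z}^{\eta}\big).\tag{8}$$
For $z\le2$, this holds because the difference is at most $|a-a'|^{z-1}$ coordinatewise. For $z>2$, the difference is at most $(z-1)|a-a'|\circ(|a|+|a'|)^{z-2}$, and Hölder's inequality applies.

Let $U_0=\{0\}$. For $l\ge1$, let $U_l\subseteq U$ be a $2^{-l}$-net in $\|\cdot\|_{2z}$ of size at most $(3\cdot2^l)^{k+1}$. Given $a\in U$, let $a^{(l)}$ be a nearest point of $U_l$. Then
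$$|a|^{z-1}=\sum_{l\ge1}\big(|a^{(l)}|^{z-1}-|a^{(l-1)}|^{z-1}\big).$$
As $a$ varies, the $l$th summand takes $\exp(O(kl))$ values $\lambda$. By (8), each has $\|\lambda\|_q=O(2^{-\eta l})$. By (5) and (6), $\mathrm{rad}(\lambda\circ\mathcal D)\le3\|\lambda\|_q$. Claim (i) and Fact 2.3(iii) give
$$\omega(\Lambda\circ\mathcal D)\le\sum_{l\ge1}O\big(2^{-\eta l}(\sqrt k+\sqrt{kl})\big)=O(\sqrt k).$$

*Completing the proof.* With $y'$ as in (7), we have $\rho^{z-1}=\mathbb E|y'|^{z-1}/\mathbb E|\xi_0|^{z-1}$. Moreover, $|y'|^{z-1}\in\|y'\|_{2z}^{z-1}\Lambda$ and $\mathbb E\|y'\|_{2z}^{z-1}=O(1)$. So for every $S$, every $v\in\mathcal D$ and every $\gamma$,
$$|\langle\gamma,\rho(S)^{z-1}\circ v\rangle|\le O(1)\sup_{v'\in\Lambda\circ\mathcal D}|\langle\gamma,v'\rangle| .$$
Taking $v=\sigma(S)$ and $v=\rho(S)$, Claim (ii) shows that the set of pairs $(\rho^{z-1}\circ\sigma,\ \rho^z)\in\mathbb R^{2m}$ has Gaussian width $O(\sqrt k)$.

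Let $\Phi(X,Y)=X^z/Y^{z-1}$, with $\Phi(0,0)=0$. Its partial derivatives are $z(X/Y)^{z-1}$ and $-(z-1)(X/Y)^z$. Hence $\Phi$ is $O(1)$-Lipschitz on the convex cone $0\le X\le\sqrt2\,Y$. By (5), each pair $(\rho_j^{z-1}\sigma_j,\rho_j^z)$ lies in this cone, and $\Phi$ maps it to $\sigma_j^z$. Applying Fact 2.3(i) to $\Phi$, taken coordinatewise, proves the lemma. $\square$

## 5 From Width to Sample Size

Affine subspaces reduce to non-affine ones by the lifting of [MSF19]. We need only its limiting form.

**Lemma 5.1.** For every $m$, both the affine and the non-affine $k$-subspaces have $m$-width $O(\sqrt k)$.

**Proof.** Since $\mathrm{rad}(\mathcal K_R)\le R$, it suffices to extend Lemma 4.1 to affine subspaces. Write such a subspace as $S=\ell+F$, where $F$ is linear and $\ell\perp F$. For $r>0$, let $S_r$ be the $(k+1)$-subspace of $\mathbb R^{d+1}$ spanned by $\{(x\mid r):x\in S\}$. If $v=p-\mathrm{proj}(p,S)$, then
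$$\mathrm{dist}^2((p\mid r),S_r)=\min_{\theta\in\mathbb R}\big(\|v-\theta\ell\|_2^2+\theta^2r^2\big)=\|v\|_2^2-\frac{\langle v,\ell\rangle^2}{\|\ell\|_2^2+r^2}.$$
This tends to $\mathrm{dist}^2(p,S)$ as $r\to\infty$.

Hence every finite set of unit vectors in the affine cost cone is a limit of sets to which Lemma 4.1 applies with $k+1$. Its Gaussian width is therefore $O(\sqrt k)$. Taking the supremum over finite sets proves the lemma. $\square$

For centers we chain over terminal embeddings, in the manner of [CLSS22].

**Lemma 5.2.** For $m\ge2$, the sets of at most $k$ centers have $m$-width $O(\sqrt k\log^2m)$.

**Proof.** Let $G$ be the set of vectors $\big(\min\{1,\lambda u_j\|x_j-c\|_2^z\}^{1/2}\big)_j$ with $\lambda\ge0$ and $c\in\mathbb R^d$. For $y\in\mathcal K_R$, the vector $\sqrt y$ is the coordinatewise minimum of $k$ vectors of $G$.

Let $\alpha=2^{-l}$ with $1\le l\le\lceil\log_2m\rceil$, and take $f$ from Theorem 2.5. Replacing $\|x_j-c\|_2$ by $\|f(x_j)-f(c)\|_2$ changes each coordinate of a vector of $G$ by $O(\alpha)$. After this replacement, coordinate $j$ is at least $\theta\in(0,1]$ exactly when
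$$(\lambda u_j)^{2/z}\|f(x_j)-f(c)\|_2^2\ge\theta^{4/z}.$$
This is an affine inequality in the $d'+2$ variables $\lambda^{2/z}(1,f(c),\|f(c)\|_2^2)$. As $j$ ranges over $[m]$ and $\theta$ over the multiples of $\alpha$, these inequalities have at most $(2m/\alpha+1)^{d'+2}$ truth patterns.

It follows that $\mathcal K_R$ splits into $\exp(O(k4^l\log^2m))$ parts, on each of which $\sqrt y$ varies by $O(2^{-l})$ in $\|\cdot\|_\infty$. Each part has Euclidean diameter $O(R2^{-l})$, because
$$\|y-y'\|_2\le\|\sqrt y-\sqrt{y'}\|_\infty\,\|\sqrt y+\sqrt{y'}\|_2\le2R\,\|\sqrt y-\sqrt{y'}\|_\infty .$$

Let $y^{(l)}$ be a fixed representative of the part that contains $y$, and let $y^{(0)}=0$. By Fact 2.3(iii), the differences $y^{(l)}-y^{(l-1)}$ form a set of Gaussian width $O(R\sqrt k\log m)$. There are $\lceil\log_2m\rceil$ levels. The remainder after the last level has norm $O(R/m)$, so it contributes $O(R)$ by Fact 2.3(iv). $\square$

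**Theorem 5.3.** Let $(P,w)$ be a weighted set, let $s'\ge s$ have sum $t$, and let $\varepsilon,\delta\in(0,1)$. Let $C$ be a sufficiently large constant. For affine or non-affine $k$-subspaces, sampling by $s'$ with
$$m\ge\frac{Ct}{\varepsilon^2}\Big(k+\log\frac1\delta\Big)$$
draws gives an $\varepsilon$-coreset with probability at least $1-\delta$. For centers, the same holds with $k\log^4(2tk/\varepsilon)$ in place of $k$.

**Proof.** Queries of cost zero are preserved exactly, and points with $s'(p)=0$ contribute to no query. We discard both. For each remaining query, let
$$F_S(p)=\frac{t\,w(p)D_z(p,S)}{s'(p)\,\mathrm{cost}(P,S)}\in[0,t].$$
This function has mean $1$ under the sampling distribution. The sample $X_1,\dots,X_m$ is an $\varepsilon$-coreset exactly when $\Delta=\sup_S|\frac1m\sum_jF_S(X_j)-1|$ is at most $\varepsilon$.

Let $W$ be the $m$-width of $\mathcal Q$, and condition on the sample. Consider the cost cone of the points $X_j$ with weights $w(X_j)/s'(X_j)$. All vectors $(F_S(X_j)/t)_j$ lie in $\mathcal K_R$ for $R^2=m(1+\Delta)/t$. Hence
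$$\mathbb E\Delta\le\frac{\sqrt{2\pi}}m\,\mathbb E\sup_S\Big|\sum_j\gamma_jF_S(X_j)\Big|\le\frac{\sqrt{2\pi}\,tW}m\,\mathbb ER\le W\sqrt{\frac{2\pi t}m}\,\sqrt{1+\mathbb E\Delta},$$
where the first inequality is Gaussian symmetrization, the second is by Definition 2.2, and the third is Jensen's.

Solving this inequality gives $\mathbb E\Delta\le b+b^2$, where $b=W\sqrt{2\pi t/m}$. By Lemmas 5.1 and 5.2, the stated values of $m$ give $\mathbb E\Delta\le\varepsilon/4$. Theorem 2.4 completes the proof. $\square$

## 6 Comparison with Earlier Sensitivity Bounds

The experiments in [MSF19] compare tight sensitivities with the bounds of Varadarajan and Xiao. For $k$-SVD, Theorem 7 in [VX12] gives
$$s_{\mathrm{VX}}(p)=\frac{2D_2(p,S^*)}{\mathrm{cost}(P,S^*)}+8\,\bar s(p),$$
where $S^*$ is an optimal subspace and $\bar s$ denotes sensitivity after projecting $P$ onto $S^*$. These bounds sum to $O(k)$. By Theorem 5.3 they need $O(k^2/\varepsilon^2)$ draws, so by Corollary 3.5 tight sensitivities gain at most a constant factor in the worst case. On particular inputs they gain much more.

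**Proposition 6.1.** For every even $k$ and every sufficiently small $\varepsilon$, there is a $k$-SVD input on which sampling by $s$ succeeds with constant probability using $O(k/\varepsilon^2)$ draws, while sampling by $s_{\mathrm{VX}}$ needs $\Omega(k^2/\varepsilon^2)$ draws.

**Proof.** Take $B$ with $g=k$ and $N=\lceil\varepsilon^{-2}\rceil$. In each of $k/2$ new orthogonal planes, place the vertices of an equilateral triangle centered at the origin, with squared norms $4(N+1)/3$. Call these vertices $H$, and let $P=B\cup H$.

The matrix $\sum_{p\in H}pp^T$ has the eigenvalue $2(N+1)$ with multiplicity $k$. The largest eigenvalue of $\sum_{p\in B}pp^T$ is $N+1$. Thus $S^*=\mathrm{span}(H)$, and its cost is $2kN$. The total sensitivity is at most $\sum_{p\in P}\|p\|_2^2/(2kN)\le3$, so Theorem 5.3 gives the first statement.

Projection onto $S^*$ sends $B$ to the origin, so $s_{\mathrm{VX}}$ sums to $2$ over $B$. For $p\in H$, a query orthogonal to $p$ that contains $S^*\cap p^\perp$ shows that $\bar s(p)\ge2/3$. So $s_{\mathrm{VX}}$ sums to at least $8k$ over $H$, and each draw lies in $B$ with probability $O(1/k)$.

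Every test shape is a query of cost at most $6|B|$, and the costs of the points of $H$ do not depend on it. By Lemma 3.1, every $\varepsilon$-coreset contains $\Omega(k/\varepsilon^2)$ points of $B$. Markov's inequality gives the second statement. $\square$

### 6.1 Conclusions and open problems

For affine and non-affine $k$-subspaces, exact sensitivities with total $t$ yield coresets of worst-case size $\Theta(tk/\varepsilon^2)$. Proportional sampling attains this size, and no other use of the same numbers improves it. At $t=\Theta(\tau)$ this is larger than the best known non-affine coresets by a factor of $\tilde\Omega(k)$. For $k$-means with constant $\varepsilon$, the loss is of the same order.

Two questions remain. We do not know whether the logarithms in Lemma 5.2 can be removed. Our lower bound also uses $d=\Omega(k/\varepsilon^2)$, whereas for $z=2$ and $d=k+1$ the sensitivities are leverage scores and lose at most a logarithmic factor relative to $k/\varepsilon^2$. The exact dependence on $d-k$ between these two cases is open.
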